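# Global Optimality of Two Timescale Value-based Reinforcement Learning from One Off-policy Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods such as TDC and Greedy-GQ are stable when off-policy data are combined with function approximation. Their guarantees concern the projected Bellman error and do not control the quality of the learned policy. Known lower bounds suggest that little more is possible: off-policy learning can require exponentially many samples even when every policy has a linear value function and the feature covariance is well conditioned. We show that this obstacle disappears when the data come from an ergodic behavior policy. We give a one-step two timescale algorithm that stores $O(d)$ numbers and finds a policy that is $\epsilon$-optimal at every state from $\widetilde O(\epsilon^{-2})$ steps of one trajectory. The dependence on the horizon, the mixing time and the inverse smallest eigenvalue of the feature covariance is polynomial. The algorithm needs no Bellman completeness, concentrability, importance ratios or simulator, and misspecification enters its error linearly. The same algorithm evaluates an arbitrary target policy. The guarantee extends to smooth identifiable nonlinear approximators that are initialized near the value function of the behavior policy.

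## 1 Introduction

A basic task in reinforcement learning (RL) is to learn a good policy, with function approximation, from data generated by a different policy. Temporal difference (TD) learning and Q-learning can diverge on this task (Baird, 1995). Two timescale gradient methods were designed to prevent divergence. They include linear TDC (Sutton et al., 2009), nonlinear TDC (Maei et al., 2009) and Greedy-GQ (Maei et al., 2010). Xu and Liang (2021) bounded the sample complexity of all three under Markovian sampling.

These methods reduce the mean-square projected Bellman error (MSPBE). Even a zero of the MSPBE can have a poor greedy policy when all value functions are exactly linear (Proposition 1). Guarantees on the policy itself have relied on further conditions. The usual ones are closure of the function class under the Bellman operator (*completeness*), bounded density ratios (*concentrability*), closeness of the two policies, or access to a simulator. The lower bounds of Wang et al. (2021), Amortila et al. (2020) and Zanette (2021) are often taken to mean that such a condition is necessary.

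- *Our first goal is to find a **globally near-optimal policy** from one behavior trajectory, at the per-sample cost of Greedy-GQ, assuming only that the features represent the value functions of policies and have a nonsingular covariance.*

With a nonlinear approximator, the fitting problem is also nonconvex, and the guarantees for nonlinear TDC concern stationary points.

- *Our second goal is to obtain the same global guarantee for **nonlinear approximators**, using only their values and gradients.*

### 1.1 Our Contributions

Let $H=1/(1-\gamma)$, and let $\lambda$ be a lower bound on the eigenvalues of the feature covariance under the behavior policy. Suppose that every stationary policy has an action-value function within $\eta$ of the function class.

For linear approximation, we introduce *Gated TD*. It returns a policy that is $\epsilon$-optimal at every state after $\widetilde O(H^{10}\lambda^{-2}\epsilon^{-2})$ samples and a polynomial burn-in. This holds for all $\epsilon$ down to $\widetilde O(H^{5/2}\eta/\sqrt\lambda)$ (Theorem 1). The same bound holds for evaluating any target policy. To our knowledge, no polynomial sample bound was known under these assumptions, even with unlimited computation.

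For nonlinear approximation, we prove a bound with the same leading term, given an initial fit to the value function of the behavior policy (Theorem 2).

Both results follow from one property of the update: each function that the fast timescale is asked to learn is *exactly the value function of some stationary policy*. Realizability can then replace completeness.

We also show that the rate $\epsilon^{-2}$ and an error of order $\eta/\sqrt\lambda$ are unavoidable, and that realizability of $Q^*$ alone is insufficient (Proposition 2). We do not claim that our exponents of $H$, or the exponent of $\lambda$ in the sample size, are optimal.

### 1.2 Related Work

**Gradient TD methods.** Later work sharpened the bounds for linear TDC (Li et al., 2023) and analyzed variance-reduced and single-sample Greedy-GQ (Ma et al., 2021; Wang et al., 2022). These results concern the TD fixed point or stationarity of the MSPBE. Q-learning converges under a condition that ties the greedy policies to the behavior policy (Melo et al., 2008). With a target network and truncation it is stable, but its error bound involves the inherent Bellman error (Chen et al., 2023).

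**Lower bounds for off-policy learning.** Wang et al. (2021) proved an exponential lower bound under linear realizability of all policies and a well-conditioned covariance. Discounted versions are due to Amortila et al. (2020) and Zanette (2021), and Foster et al. (2022) added concentrability. In these constructions, either the data are not drawn from the stationary distribution of a policy, or not every policy is realizable. Theorem 1 covers the case in which both properties hold. Perdomo et al. (2023) characterized when linear moment-based estimators succeed. Gated TD lies outside that class.

**Learning without completeness.** With a simulator, linear realizability of all policies permits efficient planning (Lattimore et al., 2020; Weisz et al., 2022). Without one, Xie and Jiang (2021) use a strong form of concentrability and compare all pairs of functions in the class.

The closest work is that of Weisz et al. (2023) and Tkachuk et al. (2024), both in finite horizon. Weisz et al. showed that an MDP with linear values for all policies behaves like a linear MDP once states with small action gaps are skipped. They used this for online learning. Tkachuk et al. applied it to offline trajectories under concentrability. Neither algorithm has a known efficient implementation.

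The idea of following a fixed policy where action gaps are small comes from these two papers. Our contribution is a gate and a continuation scheme that keep every target exactly equal to the value of a stationary policy. This avoids any search for the unknown set of states to skip.

## 2 Markov Decision Process

Consider a Markov decision process with a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a discount factor $\gamma\in(0,1)$. Write $x=(s,a)$. Rewards may be random. They lie in $[-1,1]$ and have mean $r(x)$. For a stationary, possibly randomized policy $\pi$, let $Q^\pi$ and $V^\pi$ be its value functions. Let $Q^*$ and $V^*$ be the optimal ones.

The learner observes one trajectory $x_0,r_0,x_1,r_1,\dots$ of a stationary behavior policy $\pi_b$. It need not know $\pi_b$, and $\pi_b$ may give zero probability to some actions. We write
$$(\mathsf PU)(x)=\mathbb E[U(x_1)\mid x_0=x]$$
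for the transition operator of this chain.

**Assumption 1 (Geometric ergodicity).** The chain $(x_t)$ has a stationary distribution $\mu$, and for some $\kappa>0$ and $\rho\in(0,1)$,
$$\sup_x d_{TV}\big(\mathbb P(x_t\in\cdot\mid x_0=x),\mu\big)\le\kappa\rho^t\qquad\text{for all }t\ge0.$$

Set $\tau=1+\kappa/(1-\rho)$. We treat two tasks together.

- In *policy optimization*, let $V_Q(s)=\max_aQ(s,a)$ and $Q^\dagger=Q^*$.
- In *evaluation* of a given policy $\pi_e$, let $V_Q(s)=\sum_a\pi_e(a|s)Q(s,a)$ and $Q^\dagger=Q^{\pi_e}$.

The *gap* of a pair is $G_Q(s,a)=V_Q(s)-Q(s,a)$. In both tasks,
$$Q^\dagger=r+\gamma\mathsf P\,[Q^\dagger+G_{Q^\dagger}].\tag{1}$$
Without the gap term, (1) is the on-policy equation for $Q^{\pi_b}$.

Throughout, $\|\cdot\|_\infty$ is the supremum over all states or pairs, including those outside the support of $\mu$. The notation $\widetilde O$ hides logarithmic factors.

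## 3 Two Timescale Gated TD with Linear Function Approximation

### 3.1 Algorithm

Let $Q_\theta(x)=\phi(x)^\top\theta$ with $\theta\in\mathbb R^d$. Instability enters (1) through the gap, because estimation errors create gaps at states where the actions are in fact equivalent. We therefore use a gap only when it is large relative to a tolerance $\sigma$, and we lower $\sigma$ slowly.

For $m\ge4$ and $\sigma>0$, define
$$p_\sigma(g)=\min\{1,e^{|g|/\sigma-m}\},\qquad \psi_\sigma(g)=\int_0^gp_\sigma(u)\,du.$$
Thus $\psi_\sigma$ is a smooth version of soft thresholding. The *correction* and the *gate* are
$$\bar\psi_\sigma(g)=\psi_\sigma(g)\,\mathbf 1\{|g|\ge2\sigma\},\qquad \zeta_\sigma(g)=\min\{1,2p_\sigma(g)\}\,\mathbf 1\{|g|\ge2\sigma\}.$$

---

**Algorithm 1: Two Timescale Gated TD**

**Input:** accuracy $\epsilon$, radius $\bar R\le H$, initial point $\theta_0$, inner length $T$, batch sizes $M_k$.

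Set $m=\log(80H^2/\bar R)$ and $\sigma_0=8H$. For $k=0,1,\dots$, while $\sigma_k>\epsilon/(2mH)$:

1. Set $R_k=\min\{\sigma_k/8,\bar R\}$ and $w=0$.
2. *(Fast timescale.)* Repeat $T$ times. For each of the next $M_k$ transitions, compute $g_j=G_{Q_{\theta_k}}(x_{j+1})$ and
$$\delta_j=r_j+\gamma\big[Q_{\theta_k}(x_{j+1})+\bar\psi_{\sigma_k}(g_j)\big]-Q_{\theta_k}(x_j).$$
Then update
$$w\leftarrow w+\frac1{2M_k}\sum_j\Big(\delta_j+\gamma\big(1-\zeta_{\sigma_k}(g_j)\big)\phi(x_{j+1})^\top w-\phi(x_j)^\top w\Big)\phi(x_j).$$
3. *(Slow timescale.)* Set $\theta_{k+1}=\theta_k+w$ and $\sigma_{k+1}=\sigma_k-R_k/(4mH^2)$.

**Output:** the last iterate $\theta_K$ and, for optimization, its greedy policy $\hat\pi$.

---

When $|g_j|<2\sigma_k$, the fast update is on-policy TD for the parameter $\theta_k+w$. When $|g_j|\ge m\sigma_k$, it is an off-policy update with target network $\theta_k$ and a shift of size at most $m\sigma_k$. The algorithm stores $O(d)$ numbers and uses $O(d|\mathcal A|)$ operations per sample.

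The number $K$ of slow steps is deterministic. For a failure probability $\nu\in(0,1)$ and a large absolute constant $C_0$, we take
$$T=\Big\lceil\frac{4H}\lambda\log\frac{48H}{\sqrt\lambda}\Big\rceil,\qquad \iota=\log\frac{4KT}\nu,\qquad M_k=\Big\lceil C_0\,\iota\Big(\frac{H^5}{\lambda R_k^2}+\frac{\tau^2H^4}{\lambda^3}\Big)\Big\rceil.\tag{2}$$

### 3.2 Convergence Analysis

**Assumption 2 (Non-singularity).** For all $x$, $\|\phi(x)\|_2\le1$. Moreover, $\mathbb E_\mu[\phi\phi^\top]\succeq\lambda I$ for some $\lambda\in(0,1]$.

**Assumption 3 (Approximate realizability).** For each stationary policy $\pi$, there is a parameter $\theta^\pi$ with $\|Q^\pi-Q_{\theta^\pi}\|_\infty\le\eta$.

Assumptions 1 and 2 are standard in the analysis of TDC and Greedy-GQ. Assumption 3 is the usual one for approximate policy iteration with a simulator.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Run Algorithm 1 with $\bar R=H$, $\theta_0=0$ and the parameters (2), so that $m=\log(80H)$. Let $\epsilon\in(0,H]$ satisfy*
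$$\epsilon\ge384\,mH^{5/2}\eta/\sqrt\lambda.$$
*With probability at least $1-\nu$,*
$$\|Q_{\theta_K}-Q^\dagger\|_\infty\le\epsilon,$$
*and in policy optimization also $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$. The number of samples is*
$$\widetilde O\Big(\frac{H^{10}}{\lambda^2\epsilon^2}+\frac{\tau^2H^7}{\lambda^4}\Big).$$

The optimal policy may visit states and use actions that never occur in the data. The mixing time appears only in the second term.

**Proof Sketch of Theorem 1.** Let $\bar Q_\sigma$ solve (1) with the gap $G$ replaced by $\psi_\sigma(G)$. It is close to $Q^\dagger$ when $\sigma$ is small. We maintain the invariant $\|Q_{\theta_k}-\bar Q_{\sigma_k}\|_\infty\le R_k$.

**Step 1.** Without function approximation, the fast timescale would compute a function $F_k$. The slope $p_\sigma$ changes by a bounded factor over an interval of length $\sigma/4$. This gives $\|F_k-\bar Q_{\sigma_k}\|_\infty\le\gamma R_k$.

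**Step 2.** Where the gate is open, the frozen bootstrap value lies at least $\sigma_k/4$ inside the range of the estimated action values. It therefore lies inside the range of $F_k(s,\cdot)$, and some mixture of actions attains it. Hence $F_k=Q^{\pi_k}$ for a stationary policy $\pi_k$. The algorithm never computes this policy.

**Step 3.** By Assumption 3, $F_k$ is nearly linear. The fast timescale is on-policy TD with a variable discount, so it learns $F_k$ to accuracy $R_k/(2H)$.

**Step 4.** The contraction in Step 1 absorbs this error and the change in $\sigma_k$.

The full proof is in Appendix A. ∎

## 4 Two Timescale Gated TD with Nonlinear Function Approximation

### 4.1 Algorithm

Now let $Q_\theta(x)$ be differentiable in $\theta\in\mathbb R^d$, and put $\phi_\theta(x)=\nabla_\theta Q_\theta(x)$. As in nonlinear TDC, the fast timescale uses tangent features. We run Algorithm 1 with $\phi$ replaced by $\phi_{\theta_k}$ during slow step $k$. No second derivatives are needed.

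### 4.2 Convergence Analysis

**Assumption 4 (Smoothness and identifiability).** There are $L\ge0$ and $\lambda\in(0,1]$ such that, for all $x,\theta,\theta'$,
$$\|\phi_\theta(x)\|_2\le1,\qquad\|\phi_\theta(x)-\phi_{\theta'}(x)\|_2\le L\|\theta-\theta'\|_2,$$
$$\|Q_\theta-Q_{\theta'}\|_{L^2(\mu)}\ge\sqrt\lambda\,\min\{\|\theta-\theta'\|_2,1\}.$$

Letting $\theta'\to\theta$ gives $\mathbb E_\mu[\phi_\theta\phi_\theta^\top]\succeq\lambda I$, which is the non-singularity condition used for nonlinear TDC. Assumption 4 also excludes distant parameters that represent nearly the same function.

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold. Let $\epsilon\in(0,H]$ and*
$$\bar R=\frac{\lambda^{3/2}}{52(1+L)H^{3/2}}.$$
*Assume that*
$$\|Q_{\theta_0}-Q^{\pi_b}\|_\infty\le\frac{\bar R}2,\qquad \eta\le\frac{\sqrt\lambda}{24H^{3/2}}\min\Big\{\frac\epsilon{16mH},\bar R\Big\}.$$
*Then nonlinear Gated TD with the parameters (2) satisfies the error bounds of Theorem 1 with probability at least $1-\nu$. The number of samples is*
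$$\widetilde O\Big(\frac{H^{10}}{\lambda^2\epsilon^2}+\frac{H^9}{\lambda^2\bar R^3}+\frac{\tau^2H^8}{\lambda^4\bar R}\Big).$$

The initialization is an on-policy regression problem whose required accuracy does not depend on $\epsilon$. We assume that it has been solved. The starting point can be far from $Q^\dagger$, and the MSPBE may have spurious stationary points.

**Proof Sketch of Theorem 2.** Steps 1 and 2 above do not involve the approximator. The target $F_k$ is realizable and lies within $2R_k$ of the current function. By identifiability, its parameter lies within $3R_k/\sqrt\lambda$ of $\theta_k$. The linearization error is then quadratic in $R_k$ and can be treated as misspecification. The full proof is in Appendix B. ∎

## 5 Comparison with Greedy-GQ and Lower Bounds

Greedy-GQ minimizes
$$J(\theta)=\|Q_\theta-\Pi T^{\pi_\theta}Q_\theta\|_{L^2(\mu)}^2.$$
Here $\Pi$ projects onto the span of the features, and $T^\pi$ is the Bellman operator of $\pi$. The policy is $\pi_\theta(a|s)\propto e^{\omega Q_\theta(s,a)}$, with $\omega=\infty$ meaning the greedy policy. The first proposition shows that minimizing $J$ does not yield Theorem 1.

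**Proposition 1.** *For each $\omega\in[1,\infty]$, there is a three-state MDP satisfying Assumptions 1–3 with $d=2$, $\gamma=0.9$, $\lambda=1/16$, $\eta=0$ and uniform $\pi_b$ in which $J$ vanishes at a parameter whose greedy policy has $\|V^*-V^{\hat\pi}\|_\infty=2$. In the instance for $\omega=\infty$, the TDC objective for a fixed target policy vanishes on an entire line.*

The second proposition applies to all learners.

**Proposition 2.** *Consider policy optimization under Assumptions 1 and 2, with success probability at least $2/3$.*

1. *If only $Q^*$ is assumed linear, no learner finds a $0.2$-optimal policy on all instances with $d=2$, $\gamma=0.9$ and $\lambda=1/5$, whatever the sample size.*
2. *Let $\epsilon\le1/4$. Under Assumption 3 with $\eta=0$, finding an $\epsilon$-optimal policy requires $\Omega(\lambda^{-1}\epsilon^{-2})$ samples in the worst case. With $\eta=2\epsilon\sqrt\lambda$, no sample size suffices.*

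Both propositions are proved in Appendix C. Stationarity of the data is also essential. In the example of Amortila et al. (2020), the only policy has a linear value function and the covariance is nonsingular, yet the value is not identifiable.

## 6 Conclusion

We have shown that one ergodic trajectory suffices for near-optimal off-policy control when the features represent the values of all policies and have a nonsingular covariance. A one-step method with linear memory achieves this, and the argument extends to smooth identifiable nonlinear approximators. We leave open the optimal dependence on $H$ and $\lambda$. We also do not address how to find a behavior policy with a nonsingular covariance when none is given.

# Supplementary Materials

## A Convergence Analysis of Linear Gated TD

### A.1 Preliminaries

In this subsection, $Q$ is any bounded measurable function and $\phi$ is any feature map satisfying Assumption 2. The lemmas therefore also apply in Appendix B.

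In both tasks we have
$$\min_aQ(s,a)\le V_Q(s)\le\max_aQ(s,a),\qquad\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty.$$

**Lemma 1.** *For all $g\in\mathbb R$ and $\sigma,\sigma'>0$:*

- *(a) $\psi_\sigma(g)$ lies between $0$ and $g$. Moreover, $|g-\psi_\sigma(g)|\le m\sigma$ and $|\psi_\sigma(g)|\le\sigma e^{|g|/\sigma-m}$.*
- *(b) $|\psi_\sigma(g)-\psi_{\sigma'}(g)|\le m|\sigma-\sigma'|$.*
- *(c) If $|g|\ge2\sigma$, then $\psi_\sigma(g)/\zeta_\sigma(g)$ lies between $0$ and $g$, at distance at least $\sigma/4$ from both.*

*Proof.* By symmetry, assume $g\ge0$, and put $y=g/\sigma$.

(a) We have $0\le p_\sigma\le1$, with $p_\sigma(u)=1$ for $u\ge m\sigma$, and $p_\sigma(u)\le e^{u/\sigma-m}$. Integrate these bounds.

(b) Since $\psi_\sigma(g)=\sigma\psi_1(y)$,
$$\partial_\sigma\psi_\sigma(g)=\psi_1(y)-yp_1(y)=-\int_0^y\big(p_1(y)-p_1(u)\big)\,du.$$
The integrand lies in $[0,1]$ and vanishes for $u\ge m$.

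(c) Suppose first that $2\le y\le m$. Then $\psi_\sigma(g)/p_\sigma(g)=\sigma(1-e^{-y})$ and $p_\sigma(g)\le\zeta_\sigma(g)\le2p_\sigma(g)$. Hence
$$0.4\,\sigma\le\psi_\sigma(g)/\zeta_\sigma(g)\le\sigma\le g-\sigma.$$
If $y>m$, then $\zeta_\sigma(g)=1$ and $\psi_\sigma(g)=g-m\sigma+\sigma(1-e^{-m})$. This lies in $[\sigma/4,\,g-\sigma/4]$. ∎

Define the smoothed Bellman operator
$$\mathcal T_\sigma Q=r+\gamma\mathsf P\,[Q+\psi_\sigma(G_Q)].$$
For two functions $Q$ and $Q'$, let $\bar p(x)\in[0,1]$ be the average of $p_\sigma$ over the interval between $G_Q(x)$ and $G_{Q'}(x)$. If the endpoints coincide, take the value of $p_\sigma$ there. Then
$$Q+\psi_\sigma(G_Q)-Q'-\psi_\sigma(G_{Q'})=(1-\bar p)(Q-Q')+\bar p\,(V_Q-V_{Q'}).\tag{3}$$

**Lemma 2.** *The operator $\mathcal T_\sigma$ has a unique bounded fixed point $\bar Q_\sigma$, and*
$$\|\bar Q_\sigma\|_\infty\le H,\qquad\|\bar Q_\sigma-Q^\dagger\|_\infty\le mH\sigma,\qquad\|\bar Q_\sigma-\bar Q_{\sigma'}\|_\infty\le mH|\sigma-\sigma'|.$$

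*Proof.* By (3), $\mathcal T_\sigma$ is a $\gamma$-contraction in the supremum norm. The function $Q+\psi_\sigma(G_Q)$ lies between $Q$ and $V_Q$. Thus $\|\mathcal T_\sigma Q\|_\infty\le1+\gamma\|Q\|_\infty$, which gives the first bound.

If two $\gamma$-contractions differ uniformly by at most $e$, their fixed points differ by at most $He$. Apply this with (1) and Lemma 1(a), and then with Lemma 1(b). ∎

Given $Q$ and $\sigma$, write $\zeta(x)=\zeta_\sigma(G_Q(x))$. The *target* $F$ is the bounded solution of
$$F=r+\gamma\mathsf PU,\qquad U=Q+\bar\psi_\sigma(G_Q)+(1-\zeta)(F-Q).\tag{4}$$
It exists and is unique because the right-hand side is a $\gamma$-contraction in $F$. The next lemma is the main step.

**Lemma 3.** *Suppose that $10H\sigma e^{-m}\le R\le\sigma/8$ and $\|Q-\bar Q_\sigma\|_\infty\le R$. Then*

- *(a) $\|F-\bar Q_\sigma\|_\infty\le\gamma R$, and hence $\|F-Q\|_\infty\le2R$;*
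- *(b) $F=Q^\pi$ for some stationary policy $\pi$.*

*Proof.* (a) Put $E=F-\bar Q_\sigma$ and $\bar U=\bar Q_\sigma+\psi_\sigma(G_{\bar Q_\sigma})$. Then $E=\gamma\mathsf P(U-\bar U)$. The two gaps satisfy
$$\|G_Q-G_{\bar Q_\sigma}\|_\infty\le2R\le\sigma/4.$$

Consider a pair $x$ with $|G_Q(x)|\ge2\sigma$. Apply (3) with $Q'=\bar Q_\sigma$. At this pair,
$$U-\bar U=(\zeta-\bar p)(Q-\bar Q_\sigma)+\bar p\,(V_Q-V_{\bar Q_\sigma})+(1-\zeta)E.$$
The function $\log p_\sigma$ is $(1/\sigma)$-Lipschitz, so
$$\bar p\le\min\{1,e^{1/4}p_\sigma(G_Q)\}\le\zeta.$$
The three coefficients are therefore nonnegative and sum to one. Hence $|U-\bar U|(x)\le\max\{R,\|E\|_\infty\}$.

Now consider a pair with $|G_Q(x)|<2\sigma$. Here $U(x)=F(x)$ and $|G_{\bar Q_\sigma}(x)|\le9\sigma/4$. Lemma 1(a) and $e^{9/4}<10$ give
$$|U-\bar U|(x)\le\|E\|_\infty+10\sigma e^{-m}.$$

Combining the two cases,
$$\|E\|_\infty\le\gamma\max\{R,\ \|E\|_\infty+10\sigma e^{-m}\}.$$
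It follows that $\|E\|_\infty\le\gamma\max\{R,10H\sigma e^{-m}\}=\gamma R$.

(b) Let $\mathcal I(s)=[\min_aF(s,a),\max_aF(s,a)]$. We claim that $U(s,a)\in\mathcal I(s)$ for every pair.

If $\zeta(s,a)=0$, then $U(s,a)=F(s,a)$ and the claim holds. Otherwise,
$$U=(1-\zeta)F+\zeta v,\qquad v=Q+\psi_\sigma(G_Q)/\zeta.$$
By Lemma 1(c), $v(s,a)$ lies between $Q(s,a)$ and $V_Q(s)$, at distance at least $\sigma/4$ from both. Thus
$$\min_{a'}Q(s,a')+\sigma/4\le v(s,a)\le\max_{a'}Q(s,a')-\sigma/4.$$
Since $\|F-Q\|_\infty\le2R\le\sigma/4$, we get $v(s,a)\in\mathcal I(s)$. This proves the claim.

The average $\sum_a\pi_b(a|s)U(s,a)$ then also lies in $\mathcal I(s)$. Let $\pi(\cdot|s)$ mix a minimizer and a maximizer of $F(s,\cdot)$ so that
$$\sum_a\pi(a|s)F(s,a)=\sum_a\pi_b(a|s)U(s,a).$$
Breaking ties in a fixed order makes $\pi$ measurable. Equation (4) is now the Bellman equation of $\pi$, whose only bounded solution is $Q^\pi$. ∎

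We turn to the fast timescale. Let $(x,x')$ be a transition with $x\sim\mu$, and let a prime denote evaluation at $x'$. Let $\delta$ be the TD error of Algorithm 1, computed from $Q$ and $\sigma$. Put
$$c=\gamma(1-\zeta(x')),\qquad A=\mathbb E[\phi(\phi-c\phi')^\top],\qquad h=\mathbb E[\delta\phi].$$
With $D=F-Q$, equation (4) reads
$$\bar\delta(x):=\mathbb E[\delta\mid x]=D(x)-\mathbb E[cD'\mid x].\tag{5}$$
The next lemma adapts the on-policy argument of Tsitsiklis and Van Roy (1997) to the variable discount $c$. It is where stationarity of $\mu$ is essential.

**Lemma 4.** *The matrix $A$ is invertible, and $\|I-A/2\|_2\le1-\lambda/(4H)$. If $\|D-\phi^\top u\|_\infty\le\eta'$, then $w^*=A^{-1}h$ satisfies*
$$\|w^*-u\|_2\le\eta'\sqrt{2H/\lambda}.$$

*Proof.* For $y\in\mathbb R^d$, put $f=\phi^\top y$ and
$$\alpha=y^\top Ay=\mathbb Ef^2-\mathbb E[cff'].$$
Stationarity gives $\mathbb Ef'^2=\mathbb Ef^2$. Since $0\le c\le\gamma$,
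$$\alpha\ge(1-\gamma)\mathbb Ef^2\ge\frac\lambda H\|y\|_2^2,\qquad\mathbb E(f-cf')^2\le2\alpha,\qquad\mathbb E(f'-cf)^2\le2\alpha.\tag{6}$$
In particular, $A$ is invertible. Also $\|Ay\|_2^2=\|\mathbb E[\phi(f-cf')]\|_2^2\le2\alpha$. Therefore
$$\|(I-A/2)y\|_2^2\le\|y\|_2^2-\frac\alpha2\le\Big(1-\frac\lambda{2H}\Big)\|y\|_2^2,$$
which gives the norm bound.

Now take $y=w^*-u$ and $e=D-\phi^\top u$. By (5), $Ay=\mathbb E[\phi(e-ce')]$. Using stationarity again and then (6),
$$\alpha=\mathbb E[fe]-\mathbb E[cfe']=\mathbb E[e'(f'-cf)]\le\eta'\sqrt{2\alpha}.$$
Hence $\alpha\le2\eta'^2$. The first inequality in (6) completes the proof. ∎

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $Z_j$ are martingale differences in $\mathbb R^d$ and $\|Z_j\|_2\le b_j$ for constants $b_j$, then
$$\mathbb P\Big(\Big\|\sum_jZ_j\Big\|_2>\Big(2\iota\sum_jb_j^2\Big)^{1/2}\Big)\le2e^{-\iota}.\tag{7}$$

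**Lemma 5.** *Let $f(x,x')\in\mathbb R^d$ have norm at most $B$ and stationary mean $\bar f$. For any initial pair and any $\iota\ge1$, with probability at least $1-2e^{-\iota}$,*
$$\Big\|\frac1M\sum_{j=0}^{M-1}f(x_j,x_{j+1})-\bar f\Big\|_2\le10B\tau\sqrt{\iota/M}.$$

*Proof.* Let $z_j=(x_j,x_{j+1})$ and
$$\hat f(z)=\sum_{t\ge0}\big(\mathbb E[f(z_t)\mid z_0=z]-\bar f\big).$$
Assumption 1 gives $\|\hat f(z)\|_2\le2B\tau$. Moreover,
$$\sum_{j=0}^{M-1}\big(f(z_j)-\bar f\big)=\hat f(z_0)-\hat f(z_M)+\sum_{j=1}^M\big(\hat f(z_j)-\mathbb E[\hat f(z_j)\mid z_{j-1}]\big).$$
By (7), with the stated probability the norm is at most $4B\tau(1+\sqrt{2M\iota})\le10B\tau\sqrt{M\iota}$. ∎

**Lemma 6.** *Suppose the hypotheses of Lemma 3 hold, $R\le H$, and $\|w^*\|_2\le W:=4R/\sqrt\lambda$. Run the fast timescale from $w_0=0$ and any initial pair, with $T$ and $M$ given by (2) for the radius $R$. With probability at least $1-4Te^{-\iota}$,*
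$$\|w_T-w^*\|_2\le R/(4H).$$

*Proof.* Let $y_i=w_i-w^*$ and $q=\lambda/(4H)$. Write the update as
$$y_{i+1}=(I-A/2)y_i+\tfrac12(\xi_i+\chi_i),\qquad\xi_i=\frac1M\sum_j\big(\delta_j-\bar\delta(x_j)\big)\phi(x_j),$$
where the sum runs over batch $i$. The term $\chi_i$ is the batch average of
$$\phi(x)\big(\bar\delta(x)+(c\phi'-\phi)^\top w_i\big)$$
minus its stationary mean.

We have $\|Q\|_\infty\le2H$, so $|\delta_j|\le5H$. For each $n\le T$, the sum $\frac12\sum_{i<n}(I-A/2)^{n-1-i}\xi_i$ is a sum of martingale differences. By Lemma 4, the squares of their bounds add up to at most $25H^2/(Mq)$. Thus its norm is at most $5H\sqrt{2\iota/(Mq)}$, except with probability $2e^{-\iota}$.

By (5) and Lemma 3(a), $\|\bar\delta\|_\infty\le4R\le W$. Apply Lemma 5 conditionally at the start of batch $i$. Except with probability $2e^{-\iota}$,
$$\|\chi_i\|_2\le10\,(W+2\|w_i\|_2)\,\tau\sqrt{\iota/M}.$$

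Assume that all $2T$ of these bounds hold. If $\|y_i\|_2\le2W$ for all $i<n$, then $\|w_i\|_2\le3W$ for those $i$, and
$$\|y_n\|_2\le(1-q)^nW+5H\sqrt{\frac{2\iota}{Mq}}+\frac{35W\tau}q\sqrt{\frac\iota M}.$$
For a large enough $C_0$, each of the last two terms is at most $R/(12H)$. Hence $\|y_n\|_2\le2W$, and the displayed bound holds for all $n\le T$ by induction. Finally, the choice of $T$ gives $(1-q)^TW\le R/(12H)$. ∎

### A.2 Proof of Theorem 1

We show by induction that, with probability at least $1-4kTe^{-\iota}$,
$$\|Q_{\theta_k}-\bar Q_{\sigma_k}\|_\infty\le R_k.\tag{8}$$
For $k=0$ this follows from $\theta_0=0$, $R_0=H$ and Lemma 2.

Suppose (8) holds for some $k<K$, and condition on the past. Write $R=R_k$ and $\sigma=\sigma_k$. Since $\sigma\le8H$ and $\bar R\le H$,
$$10H\sigma e^{-m}=\frac{\sigma\bar R}{8H}\le\min\{\sigma/8,\bar R\}=R.$$
So Lemma 3 applies to $Q=Q_{\theta_k}$, and the target is $F=Q^\pi$ for a stationary policy $\pi$. Because $\sigma>\epsilon/(2mH)$, the condition on $\epsilon$ gives
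$$\eta\le\frac{R\sqrt\lambda}{24H^{3/2}}.\tag{9}$$

**Fitting the target.** Let $u=\theta^\pi-\theta_k$. Then $\|D-\phi^\top u\|_\infty\le\eta$. It follows that $\|\phi^\top u\|_\infty\le2R+\eta\le3R$, so Assumption 2 gives $\|u\|_2\le3R/\sqrt\lambda$. By Lemma 4 and (9),
$$\eta+\|w^*-u\|_2\le\frac R{4H}.\tag{10}$$
In particular, $\|w^*\|_2\le4R/\sqrt\lambda$, so Lemma 6 applies. The map $\theta\mapsto Q_\theta(x)$ is 1-Lipschitz. Hence, except with conditional probability $4Te^{-\iota}$,
$$\|Q_{\theta_{k+1}}-F\|_\infty\le\eta+\|w_T-u\|_2\le\frac R{2H}.$$

**Restoring the invariant.** By Lemmas 3(a) and 2,
$$\|Q_{\theta_{k+1}}-\bar Q_{\sigma_{k+1}}\|_\infty\le\frac R{2H}+\gamma R+mH\cdot\frac R{4mH^2}=\Big(1-\frac1{4H}\Big)R.$$
On the other hand,
$$R_{k+1}\ge R-\frac{\sigma_k-\sigma_{k+1}}8\ge\Big(1-\frac1{4H}\Big)R.$$
This proves (8) for $k+1$. By the choice of $\iota$, (8) holds at $k=K$ with probability at least $1-\nu$.

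**Accuracy of the output.** Now let $\sigma=\sigma_K\le\epsilon/(2mH)$. By (8) and Lemma 2,
$$\|Q_{\theta_K}-Q^\dagger\|_\infty\le\sigma/8+mH\sigma\le\epsilon.$$
For policy optimization, put $\bar V(s)=\max_a\bar Q_\sigma(s,a)$. Gaps are nonnegative in this task, so $\bar Q_\sigma+\psi_\sigma(G_{\bar Q_\sigma})\le\bar V$. Since $\hat\pi$ is greedy for a function within $\sigma/8$ of $\bar Q_\sigma$,
$$\bar V(s)\le\bar Q_\sigma(s,\hat\pi(s))+\frac\sigma4\le r(s,\hat\pi(s))+\gamma\,\mathbb E[\bar V(s')\mid s,\hat\pi(s)]+\frac\sigma4.$$
Iterating gives $\bar V\le V^{\hat\pi}+H\sigma/4$. Lemma 2 gives $\bar V\ge V^*-mH\sigma$. Hence $V^*-V^{\hat\pi}\le2mH\sigma\le\epsilon$.

**Number of samples.** Here $R_k=\sigma_k/8$, and $\sigma_k$ shrinks by the factor $1-1/(32mH^2)$ at each step. Therefore $K=\widetilde O(H^2)$, and
$$\sum_{k<K}R_k^{-2}\le32mH^2\Big(\frac{16mH}\epsilon\Big)^2.$$
Substituting into $T\sum_{k<K}M_k$ gives the stated bound. ∎

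## B Convergence Analysis of Nonlinear Gated TD

**Proof of Theorem 2.** We prove the same invariant (8). Only the initialization, the derivation of (10) and the sample count change.

**Initialization.** Since $\|G_{\bar Q_{\sigma_0}}\|_\infty\le2H=\sigma_0/4$, we have
$$\|\psi_{\sigma_0}(G_{\bar Q_{\sigma_0}})\|_\infty\le2He^{1/4-m}.$$
Subtracting $Q^{\pi_b}=r+\gamma\mathsf PQ^{\pi_b}$ from the fixed point equation for $\bar Q_{\sigma_0}$ gives
$$\|\bar Q_{\sigma_0}-Q^{\pi_b}\|_\infty\le2H^2e^{1/4-m}\le\bar R/2.$$
Thus (8) holds at $k=0$, where $R_0=\bar R$.

**Induction step.** Lemma 3 applies as before and gives $F=Q^\pi$. Inequality (9) follows from the assumption on $\eta$. Let $u=\theta^\pi-\theta_k$. Then
$$\|Q_{\theta^\pi}-Q_{\theta_k}\|_\infty\le2R+\eta\le3R<\sqrt\lambda.$$
Identifiability gives $\|u\|_2\le3R/\sqrt\lambda$. By smoothness,
$$\|D-\phi_{\theta_k}^\top u\|_\infty\le\eta+\frac L2\|u\|_2^2\le\eta+\frac{9LR^2}{2\lambda}.$$

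The features $\phi_{\theta_k}$ satisfy Assumption 2 and are fixed during slow step $k$. Lemma 4 therefore yields
$$\eta+\|w^*-u\|_2\le3\eta\sqrt{\frac H\lambda}+\frac{9\sqrt2}2\cdot\frac{LR^2\sqrt H}{\lambda^{3/2}}\le\frac R{8H}+\frac R{8H}.$$
The last inequality uses (9) and $R\le\bar R$. This is (10). The map $\theta\mapsto Q_\theta(x)$ is again 1-Lipschitz, so the rest of the induction and the accuracy bounds in Appendix A.2 apply unchanged.

**Number of samples.** There are $O(mH^3/\bar R)$ slow steps with $R_k=\bar R$. Each uses
$$\widetilde O\Big(\frac{H^6}{\lambda^2\bar R^2}+\frac{\tau^2H^5}{\lambda^4}\Big)$$
samples. The remaining steps have $R_k=\sigma_k/8$ and are counted as in Appendix A.2. Adding the two counts proves the theorem. ∎

## C Proofs for Section 5

All examples have three states, $-1$, $+1$ and $\circ$. After every action, the next state is uniform on $\{-1,+1\}$. Assumption 1 holds because the chain mixes in one step. The observed trajectory starts from $\mu$. Below, $s$ ranges over $\{-1,+1\}$.

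**Proof of Proposition 1.** Let the actions be $a=\pm1$, with rewards $r(s,a)=s$ and $r(\circ,a)=a$. Then $Q^\pi=r$ for every policy.

Put $t=\tanh(2\omega)\in[0.96,1]$. The function $1+0.1z^2-0.9tz$ is positive at $z=1$ and negative at $z=2$. Let $z\in(1,2)$ be a root, and use the class
$$Q_\theta(s,a)=\theta_1s+\theta_2(a+z),\qquad Q_\theta(\circ,a)=(\theta_1-\theta_2)a.$$
It contains $r$. Dividing the features by $4$ leaves the class unchanged and gives Assumption 2 with $\lambda=1/16$.

On the support of $\mu$,
$$T^{\pi_\theta}Q_\theta(s,a)=s+0.9\,\theta_2\big(z+\tanh(\omega\theta_2)\big).$$
Thus $J(\theta)=0$ exactly when
$$\theta_1=1\qquad\text{and}\qquad\theta_2\big(1+0.1z^2-0.9z\tanh(\omega\theta_2)\big)=0.$$
These conditions hold at $\theta=(1,2)$. The greedy action at $\circ$ is then $-1$, which loses $2$.

For the target policy that always plays $+1$, replace the hyperbolic tangent by $1$. When $t=1$, the conditions then hold for every $\theta=(1,\theta_2)$. ∎

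**Proof of Proposition 2.** *Part 1.* We adapt the example of Amortila et al. (2020). Let the actions be $1$ and $2$, and let $\pi_b$ always play $1$. For an unknown $\vartheta\in\{0,1\}$, define the rewards and features as follows.

| Pair | Reward | $Q^*$ | $2\phi$ |
|---|---|---|---|
| $(s,1)$ | $s/2$ | $s/2+0.9\vartheta$ | $(s,0.9)$ |
| $(s,2)$ | $s/2+0.1\vartheta$ | $s/2+\vartheta$ | $(s,1)$ |
| $(\circ,1)$ | $0$ | $0.9\vartheta$ | $(0,0.9)$ |
| $(\circ,2)$ | $1/2-0.9\vartheta$ | $1/2$ | $(1,0)$ |

Then $Q^*=\phi^\top(1,2\vartheta)$, and Assumption 2 holds with $\lambda=1/5$. The law of the data does not depend on $\vartheta$.

A policy that plays action $1$ at $\circ$ with probability $y$ loses at least $0.5y$ if $\vartheta=0$, and at least $0.4(1-y)$ if $\vartheta=1$. These two quantities cannot both be at most $0.2$. Every learner therefore fails with probability at least $1/2$ on one of the two instances.

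*Part 2.* Let $a=\pm1$ and $\vartheta=\pm1$. Take
$$\phi(s,a)=\sqrt\lambda\,s,\qquad\phi(\circ,a)=a,\qquad r(\circ,a)=2\vartheta\epsilon a.$$
No policy is $\epsilon$-optimal for both values of $\vartheta$.

First let the reward at $s$ take the values $\pm1$ with mean $2\vartheta\epsilon\sqrt\lambda\,s$, independently of the next state. Then $Q^\pi=2\vartheta\epsilon\phi$ for every policy. The Kullback–Leibler divergence between the two laws of $N$ transitions is $O(N\lambda\epsilon^2)$. By Pinsker's inequality, distinguishing them with probability $2/3$ requires $N=\Omega(\lambda^{-1}\epsilon^{-2})$.

Finally, let the reward at $s$ be zero instead. Then $\|Q^\pi-2\vartheta\epsilon\phi\|_\infty=2\epsilon\sqrt\lambda$ for every policy, and the data carry no information about $\vartheta$. ∎
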